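# KerDEQ Without Contraction: Width-Free Generalization for Arbitrary Weights at Most Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

KerDEQ is an equilibrium model induced by an optimization problem with a Gaussian kernel. Its known margin bound needs all spectral norms below one and a suitable kernel bandwidth, and it grows with the width. With larger weights the model can have several equilibria, and its output can jump. For the single-kernel ReLU model with bounded inputs, we prove a margin bound for arbitrary weights that depends on their norms but not on the width or the input dimension. With $M$ samples and margin $\eta$, the generalization gap is $\tilde O(1/(\eta\sqrt M))$ at every sufficiently large bandwidth, and its integral over all remaining bandwidths has the same order. This holds uniformly over the weights, for the global minimizer, for the output of iterative reweighting, and for the worst equilibrium. Hence the bandwidths with a large gap, which depend on the weights and the sample, form a set of small measure. A one-neuron example shows that these exceptions are unavoidable and that, at constant norms and margin, our bound on their measure is optimal up to logarithms. Under the original spectral assumption there are no exceptions.

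## 1 Introduction

Implicit neural networks define their features by an equation instead of a finite stack of layers (Bai et al., 2019). In optimization induced equilibrium models (Xie et al., 2021), this equation is the stationarity condition of a hidden objective. KerDEQ (Anonymous), which appears under the name GEQ in Li et al. (2023), builds the objective from a Gaussian kernel. For an input $x$, put $u=Ux+b$. The hidden problem and its equilibrium equation are

$$
\min_{z\ge0}\;G(z)=\frac12\|z\|^2-\frac1{2\gamma}e^{-\gamma\|u-Wz\|^2},\tag{1}
$$

$$
z=\sigma\!\left(e^{-\gamma\|u-Wz\|^2}W^\top(u-Wz)\right),\tag{2}
$$

where $\sigma$ is the ReLU. The class scores are $W_cz+b_c$.

The main statistical guarantee for this model is Theorem 2 of the KerDEQ paper. It assumes $\|x\|\le B$, a suitably chosen $\gamma$, and

$$
\mu:=\max\{\|U\|_2,\|W\|_2,\|W_c\|_2,\|b\|\}<1 .
$$

It bounds the test error by the training loss at margin $\eta$, a confidence term, and a complexity term of order

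$$
c_\mu\sqrt{\frac{h\ln h\;\mathcal B_W}{\eta^2M}},\qquad
\mathcal B_W=\|W^\top W\|_F^2+\|U\|_F^2+\|b\|^2+\|W_c\|_F^2+\|b_c\|^2 .\tag{3}
$$

Here $h$ is the width, and $c_\mu\ge1+\mu B$ depends on a contraction factor.

Bounds of this type rely on the equilibrium moving little when the weights are perturbed. For large $W$ this is false: problem (1) is nonconvex and its minimizer jumps. In fact, no bound that depends only on norms and vanishes with $M$ can hold for all weights and all $\gamma$ (Theorem 4).

We show that the failure is confined to few values of $\gamma$. All equilibria for a given input lie on one curve, the regularization path of a nonnegative ridge regression. This curve does not depend on $\gamma$, and it is stable under perturbations of the weights however large they are. Only the position of the equilibrium on the curve is unstable, and that instability disappears after integration over the bandwidth. Our contributions, all for model (2) with bounded inputs, are as follows.

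- We prove a width-free margin bound of order $\tilde O(1/(\eta\sqrt M))$ for arbitrary weights, in integrated form over the bandwidth (Theorem 1). It needs neither convexity nor uniqueness of the equilibrium.
- We give a training-set certificate that is valid at every bandwidth (Theorem 2). For $\|W\|_2\le1$ it yields an ordinary margin bound at every $\gamma$. That bound has no width factor and, in the margin range of Remark 1, is never worse than (3) up to logarithms.
- We prove that, at constant norms, the rate and the measure of the exceptional bandwidths are optimal up to logarithms (Theorem 4).

## 2 Related Works

### 2.1 Generalization of Implicit Models

Pabbaraju et al. (2021) proved a PAC-Bayes bound for strongly monotone equilibrium models, and (3) follows their approach. Fung and Berkels (2025) treat general contractive layers, with a bound that grows with the number of parameters. Gao and Gao (2022) analyze overparameterized implicit networks trained by gradient flow in the kernel regime. In these works the equilibrium is unique and continuous in the weights. Our main theorem covers models with neither property.

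### 2.2 Width-Free Bounds and Discontinuous Predictors

For feedforward networks, Golowich et al. (2018) give size-independent bounds in terms of a product of Frobenius norms. Shamir (2026) replaces the product by a sum over pairs of adjacent layers. He samples neurons to obtain covers of logarithmic size $\tilde O(\varepsilon^{-4})$. Daniely and Granot (2019) introduced short randomized descriptions of networks as a route to generalization, and Daniely and Granot (2024) handle a ReLU with a randomized telescoping estimator.

Our covering argument uses these ideas. In particular, Lemma 2 is a Gaussian version of the Daniely–Granot estimator, and neuron sampling goes back to Maurey (Pisier, 1981). The step we add is to run stochastic gradient descent for the hidden problem on the noisy description. This gives exponent $2$ in $1/\varepsilon$ with no factor for depth or conditioning.

For linear predictors, the difference between empirical and true distribution functions, integrated over the threshold and maximized over directions, is the max-sliced 1-Wasserstein distance. It has dimension-free bounds (Boedihardjo, 2024; Han et al., 2024), and Theorem 1 can be read as a nonlinear counterpart. That discontinuities are harmless when they are spread out in a parameter is also the idea behind dispersion (Balcan et al., 2018). The reweighting form of (1) is the half-quadratic representation of Geman and Reynolds (1992).

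## 3 Generalization of KerDEQ with Arbitrary Weights

### 3.1 Formulation and Structure of the Equilibria

The sample consists of $M\ge2$ independent draws of $(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le B$ and $y\in\{1,\dots,k\}$, $k\ge2$. The parameters are $\theta=(W,U,b,W_c,b_c)$, where $W$ may have any finite size. We call $\ell=\gamma^{-1/2}$ the *bandwidth*. Throughout, $C$ denotes a universal constant that may change from line to line.

For $t\ge0$ define the *path*

$$
z_t=\operatorname*{argmin}_{z\ge0}\;e^t\|z\|^2+\|u-Wz\|^2,\qquad r_t=u-Wz_t,\qquad \rho(t)=\|r_t\|.\tag{4}
$$

The optimality condition is $z_t=e^{-t}\sigma(W^\top r_t)$. So the solutions of (2) are exactly the points $z_t$ for which

$$
\rho(t)=\ell\sqrt t.\tag{5}
$$

We call such a $t$ a *root*. There may be several roots, so we consider three selection rules.

- $\mathsf{opt}$ selects the global minimizers of (1).
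- $\mathsf{rw}$ selects the limit of iterative reweighting. Starting from $z=0$, this repeats $t\leftarrow\gamma\|u-Wz\|^2$, $z\leftarrow z_t$. It converges to the largest root (Appendix A).
- $\mathsf{all}$ selects every equilibrium.

Write $\operatorname{mg}(z,y)=(W_cz+b_c)_y-\max_{j\ne y}(W_cz+b_c)_j$. For a given rule, let

$$
L_\eta(\theta,\ell)=\mathbb P\big[\text{some selected equilibrium }z\text{ has }\operatorname{mg}(z,y)\le\eta\big],
$$

and let $\hat L_\eta(\theta,\ell)$ be the corresponding frequency in the sample. When the selected equilibrium is unique, these are the usual margin losses. Under $\mathsf{all}$, $L_0$ bounds the error of any solver that returns an equilibrium.

### 3.2 Towards Bounds without a Spectral Assumption

Take any positive numbers $R\ge B\|U\|_2+\|b\|$ and $a\ge\|W_c\|_2$, and set

$$
S=1+\|W\|_F^2+\frac{B^2\|U\|_F^2+\|b\|^2}{R^2}+\frac{\|W_c\|_F^2}{a^2}+\frac{\|b_c\|}{aR},
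$$

$$
\Delta=C\left(\frac{aRS\,\ln^3(Mk)}{\eta\sqrt M}+\sqrt{\frac{\ln(2/\delta)}M}\right).
$$

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following hold simultaneously for all $\theta$ of all widths, all admissible $a,R$, all $0<\eta\le aR$, and each of the three rules.*

*(i) The gap integrated over the bandwidth satisfies*

$$
\int_0^{3R}\big(L_0(\theta,\ell)-\hat L_\eta(\theta,\ell)\big)_+\,d\ell\;\le\;R\Delta .
$$

*(ii) $L_0(\theta,\ell)\le\hat L_\eta(\theta,\ell)+\Delta$ for every $\ell\ge3R$. If $\|W\|_2\le1$, this holds for every $\ell>0$.*

Any margin can be made to satisfy $\eta\le aR$ by enlarging $a$. Markov's inequality gives, for every $\lambda>\Delta$,

$$
\big|\{\ell>0:\ L_0(\theta,\ell)-\hat L_\eta(\theta,\ell)\ge\lambda\}\big|\le R\Delta/\lambda,\tag{6}
$$

where $|\cdot|$ is Lebesgue measure. One may also train in any way and then draw $\ell$ uniformly from an interval of length $w$, chosen after seeing the data. Theorem 1 gives

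$$
\mathbb E_\ell L_0(\theta,\ell)\le\mathbb E_\ell\hat L_\eta(\theta,\ell)+(1+R/w)\Delta .
$$

**Remark 1.** Assume the hypotheses of (3), with $W\in\mathbb R^{h\times h}$. Take $a=\max\{\|U\|_2,\|b\|,\|W_c\|_2\}$, assumed nonzero, and $R=(B+1)a$. Then $a\le\min\{\mu,\sqrt{\mathcal B_W}\}$, and

$$
\|W\|_F^2\le\sqrt h\,\|W^\top W\|_F,\qquad \|U\|_F^2\le\mu\sqrt h\,\|U\|_F,\qquad\|W_c\|_F^2\le\mu\sqrt h\,\|W_c\|_F .
$$

It follows that $aRS\le C(1+\mu B)\sqrt{h\mathcal B_W}$. So for $\eta\le aR$, part (ii) implies (3) up to logarithms, at every $\gamma$. This is the relevant margin range, since the hidden state contributes less than $aR$ to any margin. When the Frobenius norms stay bounded as $h$ grows, the factor $\sqrt{h\ln h}$ is removed entirely.

### 3.3 Towards a Certificate at a Prescribed Bandwidth

The exceptional set in (6) depends on the weights and the sample, so it may contain the bandwidth used in training. For a prescribed bandwidth we count approximate roots as well. Let $\tilde L_\eta(\theta,\ell)$ be the fraction of training points for which some $t\ge0$ satisfies

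$$
|\rho(t)-\ell\sqrt t|\le\eta/a\qquad\text{and}\qquad\operatorname{mg}(z_t,y)\le\eta .
$$

This quantity involves only the one-parameter family of convex problems (4).

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all $\theta,a,R,\eta$ as in Theorem 1, each rule and every $\ell>0$,*

$$
L_0(\theta,\ell)\le\tilde L_\eta(\theta,\ell)+\Delta .
$$

### 3.4 Covering the Paths

Both theorems rest on a covering bound for entire paths. Divide $(U,b,\ell)$ by $R$, $W_c$ by $a$, and $(b_c,\eta)$ by $aR$. This divides $z_t$ and $\rho$ by $R$, and it leaves $S$ and all the losses unchanged. We may therefore take $a=R=1$.

Let $\Theta_S$ be the set of parameters, of any width, for which $a=R=1$ is admissible and the complexity defined in Section 3.2 is at most $S$. For inputs $x_1,\dots,x_M$ define

$$
F_\theta(x,t)=\big(W_cz_t+b_c,\ \rho(t)\big)\in\mathbb R^{k+1},\qquad
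\operatorname{dist}(\theta,\theta')=\max_{i\le M}\,\sup_{t\ge0}\|F_\theta(x_i,t)-F_{\theta'}(x_i,t)\|_\infty .
$$

**Theorem 3.** *For $S\ge1$, $0<\varepsilon\le1$ and any inputs of norm at most $B$, the set $\Theta_S$ contains an $\varepsilon$-cover of itself for $\operatorname{dist}$ whose size has logarithm at most $CS^2\varepsilon^{-2}\ln^4(MkS/\varepsilon)$.*

Theorem 3 is proved in Appendix B, and Theorems 1 and 2 in Appendix C.

## 4 Sharpness Results

**Theorem 4.** *The following hold for each rule, with $k=2$.*

*(a) Let $M\ge16$ and $M^{-1/2}\le\lambda\le1/4$. There is a distribution with $B=\sqrt2$ and $d=2M+1$ such that, with probability at least $2/3$, some one-neuron model with $a=1$, $R=3$ and $S\le103$ satisfies*

$$
\big|\{\ell\le3R:\ L_0(\theta,\ell)-\hat L_{1/20}(\theta,\ell)\ge\lambda\}\big|\ \ge\ \frac1{1616\,\lambda\sqrt M}.
$$

*(b) Let $0<\eta\le1/5$ and $M\ge\eta^{-2}$. There are a distribution with $B=1$ and a sample-dependent two-neuron model with $a=R=1$ and $S\le6$ such that, for every $\ell\ge1$,*

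$$
\mathbb E\big[L_0(\theta,\ell)-\hat L_\eta(\theta,\ell)\big]\ge\frac1{30\,\eta\sqrt M}.
$$

With $\lambda=1/4$, part (a) shows that a constant gap can occur at constant norms for every large sample size. A dimension-free bound for arbitrary weights must therefore allow exceptions. For general $\lambda$, it shows that (6) has the optimal joint dependence on $\lambda$ and $M$, up to logarithms. Part (b) does the same for $\eta$ and $M$ in both parts of Theorem 1. These are lower bounds for guarantees that are uniform over the weights, not for a particular training algorithm. The proofs are in Appendix D.

## 5 Conclusions

A single-kernel ReLU KerDEQ satisfies a norm-based, width-free margin bound at most bandwidths, even when its equilibria are multiple and discontinuous. At constant norms and margin, we have determined the worst-case measure of the remaining bandwidths up to logarithms. We do not claim that the power of $S$ is optimal. Like (3), our results do not cover the patch-splitting variant, whose equilibria depend on one scalar per patch.

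## References

Anonymous. KerDEQ: Optimization induced deep equilibrium models via Gaussian kernel. Manuscript under double-blind review.

S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

M.-F. Balcan, T. Dick, and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.

P. L. Bartlett, D. J. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

M. T. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. Preprint, 2024.

A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.

S. Wu Fung and B. Berkels. A generalization bound for a family of implicit networks. arXiv:2410.07427, 2025.

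T. Gao and H. Gao. On the optimization and generalization of overparameterized implicit neural networks. arXiv:2209.15562, 2022.

D. Geman and G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE TPAMI*, 14(3), 1992.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

R. Han, C. Rush, and J. Wiesel. Max-sliced Wasserstein concentration and uniform ratio bounds of empirical measures on RKHS. arXiv:2405.13153, 2024.

M. Li, Y. Wang, and Z. Lin. GEQ: Gaussian kernel inspired equilibrium models. *NeurIPS*, 2023.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

C. Pabbaraju, E. Winston, and J. Z. Kolter. Estimating Lipschitz constants of monotone deep equilibrium models. *ICLR*, 2021.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

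S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

X. Xie et al. Optimization induced equilibrium networks. arXiv:2105.13228, 2021.

## A Properties of the Path

**Lemma 1.** *For every $W$ and $u$:*

*(a) $\|r_t\|\le\|u\|$, $\|u-r_t\|\le\|u\|$ and $\|z_t\|\le\frac12e^{-t/2}\|u\|$.*

*(b) The path is locally Lipschitz in $t$. Almost everywhere, $\|\frac{d}{dt}z_t\|\le\|z_t\|$ and $0\le\rho'(t)\le\rho(t)$.*

*(c) If $(\tilde z_t,\tilde r_t)$ is the path of $(\tilde W,\tilde u)$, then*

$$
\big(\|z_t-\tilde z_t\|^2+\|r_t-\tilde r_t\|^2\big)^{1/2}\le\|u-\tilde u\|+\tfrac32\|W-\tilde W\|_2\|\tilde u\| .
$$

*Proof.* (a) The optimality condition gives $e^t\|z_t\|^2=\langle Wz_t,r_t\rangle=\langle u-r_t,r_t\rangle$. This number lies in $[0,\|u\|^2/4]$, which implies all three bounds.

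(b) We use the variational inequality

$$
\langle e^tz_t-W^\top r_t,\ z-z_t\rangle\ge0\qquad\text{for all }z\ge0.\tag{7}
$$

Adding its instances at $s$ and $t$ gives $\langle e^tz_t-e^sz_s,z_t-z_s\rangle\le-\|r_t-r_s\|^2\le0$. Hence $\|z_t-z_s\|\le|e^{s-t}-1|\,\|z_s\|$, which proves the claims about $z_t$.

If $A$ is the support of $z_t$ and $W_A$ is the corresponding column submatrix, then $r_t=(I+e^{-t}W_AW_A^\top)^{-1}u$. Each of these finitely many smooth curves satisfies $r'=N_tr$ with $0\preceq N_t\preceq I$. Locally Lipschitz curves that agree on a set have equal derivatives almost everywhere on it. So $0\le(\rho^2)'\le2\rho^2$ almost everywhere. The claim follows because $\rho>0$ if $u\ne0$, and $\rho\equiv0$ otherwise.

(c) Drop the index $t$ and add (7) for the two problems. Substitute

$$
W(z-\tilde z)=(u-\tilde u)-(r-\tilde r)-(W-\tilde W)\tilde z
$$

to obtain

$$
e^t\|z-\tilde z\|^2+\|r-\tilde r\|^2\le\langle r-\tilde r,\ u-\tilde u-(W-\tilde W)\tilde z\rangle+\langle(W-\tilde W)^\top\tilde r,\ z-\tilde z\rangle .
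$$

Now apply Cauchy–Schwarz and (a). ∎

The map $t\mapsto\gamma\rho(t)^2$ is thus continuous, nondecreasing and at most $\gamma\|u\|^2$. Its iterates from $\gamma\|u\|^2$ decrease to its largest fixed point. This justifies the description of $\mathsf{rw}$.

## B Proof of Theorem 3

We encode $\theta$ in a random message that carries little information but allows every value $F_\theta(x,t)$ to be estimated. A *noisy copy* of a vector or matrix is obtained by adding independent standard Gaussian noise to its entries.

### B.1 Estimating One ReLU

Fix an integer $J\ge1$. A *probe* of a vector $v$ consists of independent bits $\tau_j\sim\mathrm{Bernoulli}(4^{-j})$, $1\le j\le J$, a noisy copy of $v$, and noisy copies of $\tau_j2^jv$ and $\tau_j2^{j-1}v$ for each $j$. The expected total squared norm of the vectors being copied is $(1+5J/4)\|v\|^2\le3J\|v\|^2$.

**Lemma 2.** *From a probe of $v$ and any fixed vector $o$, one can compute $Y(o)$ such that*

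$$
|\mathbb EY(o)-\sigma(\langle v,o\rangle)|\le2^{-J}\|o\|,\qquad \mathbb EY(o)^2\le2\sigma(\langle v,o\rangle)^2+7J\|o\|^2 .
$$

*Proof.* Denote the noise vectors by $\xi_0,\xi_j,\xi_j'$. The probe determines

$$
Y(o)=\sigma(\langle v+\xi_0,o\rangle)+\sum_{j=1}^J4^j\tau_j\Big[\sigma(\langle v+2^{-j}\xi_j,o\rangle)-\sigma(\langle v+2^{1-j}\xi_j',o\rangle)\Big].
$$

Its expectation telescopes to $\mathbb E\sigma(\langle v+2^{-J}\xi_J,o\rangle)$, which gives the first bound. The summands are independent. The first has variance at most $\|o\|^2$, and the $j$-th has second moment at most $4^j(4^{-j}+4^{1-j})\|o\|^2=5\|o\|^2$. Adding the squared mean gives the second bound. ∎

### B.2 The Message

Write $u=V\bar x$ with $V=[BU,\,b]$ and $\bar x=(x/B,1)$, so that $\|\bar x\|^2\le2$ and $\|u\|\le1$.

Let $\Pi$ project onto the eigenspaces of $WW^\top+VV^\top$ with eigenvalue above $\varepsilon^2$. Its rank is at most $D=\lfloor S/\varepsilon^2\rfloor$. Both $(I-\Pi)W$ and $(I-\Pi)V$ have spectral norm at most $\varepsilon$. By Lemma 1(c), replacing $(W,V)$ by $(\Pi W,\Pi V)$ changes $F_\theta$ by at most $3\varepsilon$, and the new parameters remain in $\Theta_S$. After this replacement and an isometry, we may assume that $W$ and $V$ have $D$ rows. Set

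$$
J=\Big\lceil\log_2\frac{270S}{\varepsilon^2}\Big\rceil,\qquad\alpha=\frac{\varepsilon^2}{270SJ},\qquad n=\Big\lceil\frac{4J}\alpha\Big\rceil .
$$

Then $J\ge9$ and $4^{-J}\le\alpha$.

Let $W_j$ and $W_{c,j}$ be the columns of $W$ and $W_c$, and put $\pi_j=(\|W_j\|^2+\|W_{c,j}\|^2)/S$. A *sampled neuron* $(\omega,\chi)$ equals $(W_j,W_{c,j})/\sqrt{\pi_j}$ with probability $\pi_j$, and zero with the remaining probability. Thus $\|\omega\|^2+\|\chi\|^2\le S$, and for every $r$,

$$
\mathbb E\,\sigma(\langle\omega,r\rangle)\binom\omega\chi=\binom W{W_c}\sigma(W^\top r),\qquad\mathbb E\,\sigma(\langle\omega,r\rangle)^2=\|\sigma(W^\top r)\|^2.\tag{8}
$$

The message has three parts. All sampling and noise variables are independent.

1. For each $0\le i<2n$, sample a neuron $(\omega_i,\chi_i)$. *Packet $i$* consists of a probe of $\omega_i$ and further noisy copies $\tilde\omega_i=\omega_i+\xi_i$, $\tilde\chi_i$ and $\tilde V_i=V+\Xi_i$.
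2. Let $H=[V,\ \omega_n/\sqrt n,\dots,\omega_{2n-1}/\sqrt n]$, so that $\|H\|_F^2\le2S$. For each $1\le l\le n$, draw $g_l\sim\mathcal N(0,I_D)$ and include a probe of $H^\top g_l$.
3. Include a noisy copy of $b_c/\varepsilon$.

The message space does not depend on $\theta$. Let $\mathsf Q_\theta$ be the law of the message. Let $\mathsf P$ be the law with the same bits and with pure noise in place of every noisy copy. Given the bits, the neurons and the $g_l$, the noisy copies form a Gaussian vector with identity covariance. By convexity, the relative entropy is at most half the expected squared norm of its mean. Hence

$$
\mathrm{KL}(\mathsf Q_\theta\|\mathsf P)\le C(nJS+S^2/\varepsilon^2)\le CS^2J^3/\varepsilon^2.\tag{9}
$$

### B.3 Solving the Hidden Problem from the Message

Fix $x$ and $t$, and put $\beta=e^{-t}\le1$. Start from $\hat r_0=0$. At step $i$, compute $Y_i=Y(\hat r_i)$ from the probe in packet $i$, and set

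$$
\hat r_{i+1}=(1-\alpha)\hat r_i+\alpha(\tilde V_i\bar x-\beta Y_i\tilde\omega_i).
$$

The accumulated Gaussian noise need not be small in norm. It is, however, isotropic, and so its image under $W^\top$ is small. To use this, write $\hat r_i=q_i+w_i$, where $q_0=w_0=0$ and

$$
q_{i+1}=(1-\alpha)q_i+\alpha(u-\beta Y_i\omega_i),\qquad w_{i+1}=(1-\alpha)w_i+\alpha(\Xi_i\bar x-\beta Y_i\xi_i).\tag{10}
$$

Given the past and $Y_i$, the vector $\Xi_i\bar x-\beta Y_i\xi_i$ is centered Gaussian with covariance $(\|\bar x\|^2+\beta^2Y_i^2)I_D$. So $\mathbb E\,w_iw_i^\top=v_iI_D$ for a scalar $v_i$. With $m_i=\mathbb E\beta^2Y_i^2$,

$$
v_{i+1}\le(1-\alpha)v_i+\alpha^2(2+m_i),\qquad\mathbb E\|W^\top w_i\|^2\le Sv_i.\tag{11}
$$

Put $e_i=q_i-r_t$ and $\hat z_i=\beta\sigma(W^\top\hat r_i)$, and define

$$
E_i=\mathbb E\|e_i\|^2,\qquad Z_i=\mathbb E\|\hat z_i-z_t\|^2,\qquad A_i=E_i+Z_i+Sv_i,\qquad X_i=1+A_i/\varepsilon^2 .
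$$

Since $D\le S/\varepsilon^2$, we have $\mathbb E\|\hat r_i\|^2\le3(1+E_i+Dv_i)\le3X_i$. Also $\mathbb E\|\hat z_i\|^2\le2X_i$. Packet $i$ is independent of the past, so Lemma 2 and (8) give

$$
m_i\le25JX_i,\qquad
\mathbb E\Big[\beta Y_i\binom{\omega_i}{\chi_i}\,\Big|\,\text{past}\Big]=\binom W{W_c}\hat z_i+\zeta_i,\qquad\mathbb E\|\zeta_i\|^2\le3\alpha SX_i.\tag{12}
$$

The ReLU satisfies $(\sigma(s)-\sigma(s'))(s-s')\ge(\sigma(s)-\sigma(s'))^2$. As $\beta\le1$, this gives $\langle\hat z_i-z_t,W^\top(e_i+w_i)\rangle\ge\|\hat z_i-z_t\|^2$, and therefore

$$
2\langle e_i,W(\hat z_i-z_t)\rangle\ge\|\hat z_i-z_t\|^2-\|W^\top w_i\|^2.\tag{13}
$$

Now $e_{i+1}=e_i-\alpha p_i$, where $p_i=e_i-Wz_t+\beta Y_i\omega_i$. Use (11)–(13), the inequality $2\|e_i\|\|\zeta_i\|\le\|e_i\|^2+\|\zeta_i\|^2$, and $\|Wz_t\|\le1$. We obtain

$$
2\,\mathbb E\langle e_i,p_i\rangle\ge E_i+Z_i-Sv_i-3\alpha SX_i,\qquad\mathbb E\|p_i\|^2\le3(E_i+1+Sm_i)\le78SJX_i .
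$$

Hence $E_{i+1}\le E_i-\alpha(E_i+Z_i-Sv_i)+81\alpha^2SJX_i$. Add $2S$ times the recursion in (11). The potential $\Phi_i=E_i+2Sv_i$ then satisfies

$$
\Phi_{i+1}\le\Phi_i-\alpha A_i+135\alpha^2SJX_i=\Phi_i-\tfrac\alpha2A_i+\tfrac\alpha2\varepsilon^2.\tag{14}
$$

Since $\Phi_i\le2A_i$ and $\Phi_0\le1$, we get $\Phi_i\le e^{-\alpha i/4}+2\varepsilon^2\le3\varepsilon^2$ for $i\ge n$. Let $\operatorname{avg}$ denote the average over $n\le i<2n$. Summing (14) over this range gives

$$
\operatorname{avg}A_i\le2\varepsilon^2,\qquad\operatorname{avg}X_i\le3,\qquad\operatorname{avg}m_i\le75J.\tag{15}
$$

*Estimating the scores.* Add $\varepsilon$ times the noisy copy of $b_c/\varepsilon$ to $\operatorname{avg}\beta Y_i\tilde\chi_i$. In any one coordinate, the difference from $W_cz_t+b_c$ is the sum of four terms. By (12) and (15), their second moments are at most:

- $\varepsilon^2$ for the noise in $b_c$;
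- $2\varepsilon^2$ for $\operatorname{avg}W_c(\hat z_i-z_t)$;
- $9\alpha S\le\varepsilon^2$ for the bias $\operatorname{avg}\zeta_i$;
- $75J(S+1)/n\le\varepsilon^2$ for the remaining average of martingale differences.

*Estimating the residual norm.* The vector $o=(\bar x,-\beta Y_n/\sqrt n,\dots,-\beta Y_{2n-1}/\sqrt n)$ is computable from the packets, and $\mathbb E\|o\|^2\le77J$. By (10),

$$
Ho-r_t=\operatorname{avg}e_i+\frac{e_{2n}-e_n}{\alpha n},\qquad\text{so}\qquad\mathbb E\|Ho-r_t\|^2\le4\varepsilon^2 .
$$

Evaluate the $n$ probes in the second part of the message at $o$. Let $\hat\rho$ be $\sqrt{2\pi}$ times the average of the results. Given the packets and the sampled neurons, these results are independent and identically distributed. By Lemma 2, their mean is within $2^{-J}\|o\|$ of $\mathbb E_g\sigma(\langle g,Ho\rangle)=\|Ho\|/\sqrt{2\pi}$, and their second moment is at most $\|Ho\|^2+7J\|o\|^2$. Thus

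$$
\mathbb E(\hat\rho-\|Ho\|)^2\le C(\alpha J+J^2/n)\le C\varepsilon^2 .
$$

Every coordinate of $F_\theta(x,t)$ is therefore estimated with mean squared error at most $C\varepsilon^2$, including the error of the initial projection. The estimator depends on $\theta$ only through the message.

### B.4 From Messages to a Cover

By Lemma 1, each coordinate of $F_\theta(x,\cdot)$ is 1-Lipschitz. For $t\ge T=2\ln(2S/\varepsilon)$, it is within $\varepsilon/4$ of the corresponding coordinate of $(b_c,\|u\|)$. Restricting $t$ to the grid $\{0,\varepsilon,\dots,\lceil T/\varepsilon\rceil\varepsilon\}$ therefore changes $\operatorname{dist}$ by at most $2\varepsilon$. This leaves $N_0\le M(k+1)(T/\varepsilon+2)$ numbers to estimate.

By Markov's inequality, each estimate has error at most $C_1\varepsilon$ with probability at least $3/4$, for a universal $C_1$. Send an odd number $N_1$ of independent messages, with $8\ln(2N_0)\le N_1\le C\ln(2N_0)$, and take medians. Let $\Omega_\theta$ be the event that all $N_0$ medians are within $C_1\varepsilon$ of the values of $F_\theta$. Hoeffding's inequality and a union bound give $\mathsf Q_\theta^{\otimes N_1}(\Omega_\theta)\ge1/2$.

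By (9), the relative entropy of the repeated message is at most $\kappa=CS^2\varepsilon^{-2}\ln^4(MkS/\varepsilon)$. The data-processing inequality gives

$$
\kappa\ge\tfrac12\ln\frac1{\mathsf P^{\otimes N_1}(\Omega_\theta)}-\ln2,\qquad\text{that is,}\qquad\mathsf P^{\otimes N_1}(\Omega_\theta)\ge\tfrac14e^{-2\kappa}.
$$

If $\operatorname{dist}(\theta,\theta')>(2C_1+2)\varepsilon$, then $\Omega_\theta$ and $\Omega_{\theta'}$ are disjoint. So a subset of $\Theta_S$ with this separation has at most $4e^{2\kappa}$ elements. A maximal such subset is a cover, and rescaling $\varepsilon$ finishes the proof. ∎

## C Proofs of Theorems 1 and 2

We use the following standard consequence of the Rademacher bound and Dudley's entropy integral (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5; Bartlett et al., 2017, Lemma A.5). Here $\hat{\mathbb E}$ denotes the sample mean.

**Fact.** *Let $\mathcal F$ be a class of $[0,3]$-valued functions and let $\mathcal E\ge1$. Suppose that on every sample of size $M$, and for all $M^{-1/2}\le\varepsilon\le1$, it has a sup-norm $\varepsilon$-cover of logarithmic size at most $\mathcal E^2/\varepsilon^2$. Then with probability at least $1-\delta$,*

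$$
\sup_{f\in\mathcal F}(\mathbb Ef-\hat{\mathbb E}f)\le C\big(\mathcal E\ln M+\sqrt{\ln(2/\delta)}\big)/\sqrt M .
$$

The classes below depend continuously on parameters in a separable space, so the suprema are measurable.

Normalize $a=R=1$, so that $\eta\le1$. If $S/\eta>\sqrt M$, the claims are trivial. Otherwise round $S$ up and $\eta$ down to powers of two, which can only decrease the empirical losses. There are $O(\ln^2M)$ resulting pairs, and $\Delta$ absorbs a union bound over them and over the rules. We may thus fix the rule, fix $S$ and $\eta$ with $S/\eta\le4\sqrt M$, and work over $\Theta_S$.

### C.1 Cells and Bandwidth Intervals

Let $K=\lceil5/\eta\rceil$. For $0\le j<K$ put

$$
t_j=-2\ln(1-j/K),\qquad I_j=[t_j,t_{j+1}),\qquad t_K=\infty .
$$

Then $\min\{t_j,1\}\ge j/K$ and $t_1\le1/2$. By Lemma 1, the path has length at most $\int_{I_j}\frac12e^{-t/2}dt=1/K$ on each cell $I_j$. The margin is $\sqrt2$-Lipschitz in $z$. So with $\mu_j=\operatorname{mg}(z_{t_j},y)$,

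$$
|\operatorname{mg}(z_t,y)-\mu_j|\le\eta/3\qquad(t\in I_j).\tag{16}
$$

The next lemma takes the place of stability of the equilibrium.

**Lemma 3.** *For each rule, $\theta$ and $x$, there are intervals $\Lambda_0,\dots,\Lambda_{K-1}\subseteq(0,\infty)$, possibly empty, with the following properties. For all but finitely many $\ell$, the rule selects a root in $I_j$ if and only if $\ell\in\Lambda_j$. If two models satisfy $\sup_t|\rho(t)-\tilde\rho(t)|\le\varepsilon$, then*

$$
\sum_j|\Lambda_j\,\triangle\,\tilde\Lambda_j|\le CK\varepsilon .
$$

*Proof.* We show that each finite endpoint of $\Lambda_j$ moves by at most $3\varepsilon\sqrt{K/\max\{j,1\}}$. The only infinite endpoint is the right endpoint of $\Lambda_0$, which is infinite for every model. This suffices, since $\sum_{j=1}^K\sqrt{K/j}\le2K$.

*Rule $\mathsf{all}$.* For $j\ge1$, the endpoints of $\Lambda_j$ are the infimum and supremum of the continuous function $\rho(t)/\sqrt t$ on $I_j$. They move by at most $\varepsilon/\sqrt{t_j}$.

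For $j=0$, take $\Lambda_0=(\rho(t_1)/\sqrt{t_1},\infty)$. If $u\ne0$, then $\rho(t)/\sqrt t$ tends to infinity at zero, and it is nonincreasing on $(0,1/2]$ because $\rho'\le\rho$. If $u=0$, then $t=0$ is a root for every $\ell$. So $\Lambda_0$ is correct in both cases, and its left endpoint moves by at most $\varepsilon/\sqrt{t_1}$.

*Rule $\mathsf{rw}$.* For $1\le j<K$, the largest root is at least $t_j$ if and only if $\ell\le T_j:=\max_{t\ge t_j}\rho(t)/\sqrt t$. Take $\Lambda_j=(T_{j+1},T_j)$, with $T_0=\infty$ and $T_K=0$. Each $T_j$ with $1\le j<K$ moves by at most $\varepsilon/\sqrt{t_j}$.

*Rule $\mathsf{opt}$.* Minimizers exist because $G$ is coercive. Differentiating in $t$ shows that

$$
2G(z)=\min_{t\ge0}\Big[\|z\|^2+e^{-t}\big(\|u-Wz\|^2-\ell^2(t+1)\big)\Big],
$$

with the minimum at $t=\|u-Wz\|^2/\ell^2$. For fixed $t$, the bracket is minimized over $z\ge0$ at $z_t$. By the envelope theorem, the minimum value has derivative $-e^{-t}(\rho(t)^2-\ell^2t)$. The selected roots are therefore the maximizers of

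$$
t\mapsto\int_0^t(\rho(s)^2-\ell^2s)e^{-s}\,ds.\tag{17}
$$

Suppose $t$ is selected for $(\rho,\ell)$, $\tilde t$ is selected for $(\tilde\rho,\tilde\ell)$, and $\tilde t<t$. Let $\nu$ be the probability measure on $[\tilde t,t]$ with density proportional to $e^{-s}$, and let $\bar s$ be its mean. Optimality of $t$ and of $\tilde t$ gives

$$
\|\rho\|_{L^2(\nu)}\ge\ell\sqrt{\bar s},\qquad\|\tilde\rho\|_{L^2(\nu)}\le\tilde\ell\sqrt{\bar s}.
$$

Thus $(\ell-\tilde\ell)\sqrt{\bar s}\le\varepsilon$. The mean of a distribution conditioned on an interval is nondecreasing in both endpoints. Comparison with $[0,\min\{t,1\}]$ gives $\bar s\ge\min\{t,1\}/(2e)$. We have proved

$$
\tilde t<t\quad\Longrightarrow\quad\ell-\tilde\ell\le3\varepsilon/\sqrt{\min\{t,1\}}.\tag{18}
$$

With $\varepsilon=0$, this says that the selected roots are nonincreasing in $\ell$. For $1\le j<K$, let $T_j$ be the supremum of the bandwidths at which a root $t\ge t_j$ is selected, with $\sup\emptyset=0$. It is finite by (5). The intervals $\Lambda_j=(T_{j+1},T_j)$, with $T_0=\infty$ and $T_K=0$, have the first required property. Finally, (18) gives $\tilde T_j\ge T_j-3\varepsilon\sqrt{K/j}$, and the same holds with the models exchanged. ∎

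### C.2 Proof of Theorem 1(i)

Let $\psi$ equal $1$ on $(-\infty,\eta/3]$, equal $0$ on $[2\eta/3,\infty)$, and be linear in between. Define

$$
\varphi_\theta(x,y,\ell)=\max_j\ \psi(\mu_j)\,\mathbf 1\{\ell\in\Lambda_j\}.
$$

Fix $(x,y)$. By (16) and Lemma 3, for all but finitely many $\ell$ this lies between the loss at margin $0$ and the loss at margin $\eta$. Fubini's theorem gives, for almost every $\ell$,

$$
L_0(\theta,\ell)-\hat L_\eta(\theta,\ell)\le(\mathbb E-\hat{\mathbb E})\,\varphi_\theta(\cdot,\ell).\tag{19}
$$

For measurable $g:[0,3]\to[0,1]$, put

$$
f_{\theta,g}(x,y)=\int_0^3g(\ell)\,\varphi_\theta(x,y,\ell)\,d\ell,\qquad\bar g(\ell)=\int_0^\ell g .
$$

On the sample, $\mu_j$ is 2-Lipschitz with respect to $\operatorname{dist}$, and $\psi$ is $(3/\eta)$-Lipschitz. Together with Lemma 3, this gives

$$
|f_{\theta,g}-f_{\theta',g}|\le C\eta^{-1}\operatorname{dist}(\theta,\theta').
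$$

As a function of $\ell$, $\varphi_\theta$ is a $[0,1]$-valued step function with at most $2K+1$ steps. Hence

$$
|f_{\theta,g_1}-f_{\theta,g_2}|\le2(2K+1)\|\bar g_1-\bar g_2\|_\infty .
$$

The functions $\bar g$ are 1-Lipschitz on $[0,3]$ and vanish at zero, so they have an $\varepsilon$-cover of logarithmic size $C/\varepsilon$. Apply this cover and Theorem 3 at scale $\eta\varepsilon/C$. The class $\{f_{\theta,g}\}$ then satisfies the hypothesis of the Fact with $\mathcal E=C(S/\eta)\ln^2(Mk)$.

So with probability at least $1-\delta$, we have $(\mathbb E-\hat{\mathbb E})f_{\theta,g}\le\Delta$ for all $\theta$ and $g$. For a given $\theta$, take $g$ to be the indicator of the set where the right side of (19) is positive. This proves (i). ∎

### C.3 Proof of Theorem 2

Put $D_j(\ell)=\inf_{t\in I_j}|\rho(t)-\ell\sqrt t|$ and

$$
\tilde\varphi_{\theta,\ell}(x,y)=\max_j\ \psi(\mu_j)\,\psi(D_j(\ell)).
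$$

By (16), $\tilde\varphi_{\theta,\ell}=1$ whenever some equilibrium has margin at most zero. Conversely, if $\tilde\varphi_{\theta,\ell}>0$ at a training point, then that point is counted by $\tilde L_\eta$. Thus $L_0\le\mathbb E\tilde\varphi_{\theta,\ell}$ and $\hat{\mathbb E}\tilde\varphi_{\theta,\ell}\le\tilde L_\eta$.

For fixed $\ell$, the values of $\tilde\varphi_{\theta,\ell}$ on the sample are $(9/\eta)$-Lipschitz with respect to $\operatorname{dist}$. To handle $\ell$, note that by continuity of $\rho$,

$$
D_j(\ell)=\max\Big\{0,\ \inf_{t\in I_j}(\rho(t)-\ell\sqrt t),\ \inf_{t\in I_j}(\ell\sqrt t-\rho(t))\Big\}.
$$

Both infima are monotone in $\ell$. So $\psi(D_j(\ell))$ has total variation at most $2$, and $\tilde\varphi_{\theta,\ell}(x,y)$ has total variation at most $2K$. For fixed $\theta$, the vector of sample values therefore traces a curve of sup-norm length at most $2KM$. This curve has an $\varepsilon$-cover of size at most $2KM/\varepsilon+1$.

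Take such a cover for each element of a cover from Theorem 3. The Fact applies with $\mathcal E=C(S/\eta)\ln^2(Mk)$ and proves the theorem. ∎

### C.4 Proof of Theorem 1(ii)

Assume $\ell\ge3$ or $\|W\|_2\le1$. Let $z^*=z_{t^*}$ be an equilibrium with root $t^*$, and let $0\le\tau\le1$. We claim that

$$
|\rho(t)-\ell\sqrt t|\le\tau\quad\Longrightarrow\quad\|z_t-z^*\|\le4\tau.\tag{20}
$$

Suppose $\ell\ge3$. Then $\sqrt t,\sqrt{t^*}\le2/3$. Since $\rho$ is 1-Lipschitz,

$$
3|\sqrt t-\sqrt{t^*}|\le\tau+|t-t^*|\le\tau+\tfrac43|\sqrt t-\sqrt{t^*}| .
$$

This gives $|t-t^*|\le\tau$, and (20) follows from Lemma 1.

Suppose $\|W\|_2\le1$. The Hessian of $r\mapsto-\frac{\ell^2}2e^{-\|r\|^2/\ell^2}$ has all eigenvalues at least $\min_{s\ge0}(1-2s)e^{-s}=-2e^{-3/2}>-\frac12$. So $G$ is $\frac12$-strongly convex. Write $\rho=\rho(t)$. Stationarity of $z^*$ and (7) give

$$
\tfrac12\|z_t-z^*\|^2\le\langle\nabla G(z_t),z_t-z^*\rangle\le\rho\,\big|e^{-t}-e^{-\rho^2/\ell^2}\big|\,\|z_t-z^*\| .
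$$

The function $\phi(s)=se^{-s^2/\ell^2}$ is 1-Lipschitz, so

$$
\rho\,\big|e^{-t}-e^{-\rho^2/\ell^2}\big|\le|\rho-\ell\sqrt t|\,e^{-t}+|\phi(\ell\sqrt t)-\phi(\rho)|\le2\tau .
$$

This proves (20).

Since $(1+4\sqrt2)/7<1$, (20) implies $\tilde L_{\eta/7}\le\hat L_\eta$. Theorem 2 at margin $\eta/7$ now gives (ii). ∎

## D Proof of Theorem 4

### D.1 Part (a)

*A neuron that jumps.* Take the scalar weight $W=10$ and $u\in[1,2]$. Then

$$
z_t=\frac u{10}\cdot\frac{100e^{-t}}{1+100e^{-t}},\qquad\rho(t)=\frac u{1+100e^{-t}} .
$$

Use the scores $(z-0.02,\,0)$ and the label $y=1$. For $t\le1$ we have $z_t\ge0.097$, so the margin exceeds $1/20$. For $t\ge7$ we have $z_t\le0.017$, so the margin is negative.

Equation (5) reads $u/\ell=\Gamma(t)$, where $\Gamma(t)=\sqrt t\,(1+100e^{-t})$. The derivative of $\Gamma$ has the sign of $1-100(2t-1)e^{-t}$. So $\Gamma$ decreases on a single interval $(t_-,t_+)\supset[1,7]$ and increases elsewhere.

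Each rule has a threshold $c_*\in[\Gamma(t_+),\Gamma(t_-)]\subset[1,101]$ with two properties:

- if $u<c_*\ell$, every selected root is at most $1$;
- if $u>c_*\ell$, some selected root is at least $7$.

For $\mathsf{all}$ and $\mathsf{rw}$, take $c_*=\Gamma(t_+)$. For $\mathsf{opt}$, the selected roots depend only on $u/\ell$ and are nondecreasing in it, by (18). None lies in $(t_-,t_+)$, because a root there is a strict local minimum of (17). So we may take $c_*$ to be the infimum of the ratios $u/\ell$ at which a root $t\ge t_+$ is selected.

*The data and the weights.* Let $N=\lfloor1/(4\lambda)\rfloor\ge1/(8\lambda)$ and $s=1/(2\sqrt M)\le1/N$. Let $x=(v,\mathbf e_I)$, where $v$ is uniform on $\{1/N,2/N,\dots,1\}$ and $\mathbf e_I$ is an independent, uniformly random standard basis vector of $\mathbb R^{2M}$. Let $\mathcal T$ be the set of indices $I$ that occur in the sample. Take $U=(1,-s\mathbf 1_{\mathcal T}^\top)$ and $b=1$. Then

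$$
u=1+v-s\,\mathbf 1\{I\in\mathcal T\}\in[1,2].
$$

Since $\|U\|^2\le5/4$, the choices $a=1$ and $R=3$ are admissible and give $S\le103$.

*The gap.* Suppose $c_*\ell\in(1+j/N-s,\ 1+j/N)$ for some $1\le j\le N$. Every training point with $v\le j/N$ has $u<c_*\ell$, so it has margin above $1/20$. A test point is an error if $v>j/N$, or if $v=j/N$ and $I\notin\mathcal T$. Since $|\mathcal T|\le M$,

$$
L_0-\hat L_{1/20}\ge\frac1{2N}+\mathbb P(v>j/N)-\hat{\mathbb P}(v>j/N).
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function deviates by more than $\epsilon$ with probability at most $2e^{-2M\epsilon^2}$. So with probability at least $1-2e^{-2}>2/3$, the gap is at least $2\lambda-M^{-1/2}\ge\lambda$ for all $j$. The $N$ bandwidth intervals are disjoint and lie in $(0,2]$. Their total length is $Ns/c_*\ge1/(1616\,\lambda\sqrt M)$. ∎

### D.2 Part (b)

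Let $d=\lfloor1/(25\eta^2)\rfloor$, so that $1/(50\eta^2)\le d\le M$. Let $x$ be uniform on the standard basis of $\mathbb R^d$. Identify the two labels with $\pm1$, and let $y$ be an independent uniform sign. Let $X_i$ be the sum of the labels observed at $\mathbf e_i$. Take

$$
W=(1,-1),\qquad W_c=I_2,\qquad b=0,\qquad b_c=0,\qquad U_i=5\eta\operatorname{sign}(X_i),
$$

with $\operatorname{sign}(0)=1$. Then $\|U\|\le1$, so $a=R=1$ is admissible and $S\le6$.

Along the path, the difference of the two scores is $u/(1+e^t)$. For $\ell\ge1$ every root is at most $1$. So at every equilibrium this difference has the sign of $u$ and magnitude at least $5\eta/(1+e)>\eta$. Therefore

$$
L_0=\frac12,\qquad\hat L_\eta=\frac12-\frac1{2M}\sum_{i=1}^d|X_i| .
$$

We have $\mathbb EX_i^2=M/d\ge1$ and $\mathbb EX_i^4\le4(M/d)^2$. Hölder's inequality gives

$$
\mathbb E|X_i|\ge\frac{(\mathbb EX_i^2)^{3/2}}{(\mathbb EX_i^4)^{1/2}}\ge\frac12\sqrt{M/d}.
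$$

The expected gap is thus at least $\frac14\sqrt{d/M}\ge1/(30\,\eta\sqrt M)$. ∎
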